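# Agnostic Trajectory Inference in $W_2$ from Few Adaptively Chosen Generalised Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment-informed trajectory inference uses cheap population averages in place of expensive snapshots. We ask how many averages are needed to fit a model of the marginals almost as well, in the Wasserstein distance $W_2$, as if the snapshots were known. We assume that populations lie in the unit ball of $\mathbb R^d$, that averages are exact, and that Lipschitz observation functions can be chosen freely, at random and in response to earlier answers. For any class of $N$ models, possibly misspecified, and any $T$ observation times, we prove that $T+\log N$ averages suffice, up to logarithmic factors. With high probability, the largest error at those times is at most $\mathrm{poly}(d,\log(1/\varepsilon))\cdot(\mathrm{OPT}+\varepsilon)$, where OPT is the best error in the class. For models with $k$ particles, $d$ can be replaced by $1+\log k$. Adaptivity is essential: for some classes on the line and polynomially small $\varepsilon$, a panel fixed in advance needs $\Omega(N)$ functions. The main step is geometric. Every $W_2$ ball maps into $L^1$ in a way that is linear in the measure and bi-Hölder above scale $\varepsilon$, with no regularity assumption on the measures. The results count measurements and do not bound running time.

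## 1 Introduction

An evolving population of cells or particles can be measured in two ways. A snapshot records the states of many individuals and is costly. An aggregate measurement returns a single *generalised moment* $\mathbb E[f(X_\tau)]$ and is often cheap. Generalized Moment-Informed Flow Matching (GMI-FM; Anonymous, 2027) fits a neural interpolant to two snapshots and a list of such moments, and evaluates its intermediate marginals in $W_2$.

That work reports large gains on synthetic data and small gains on real data. It also notes that matching the moments does not guarantee getting closer to the truth. This leaves open the question behind the approach. Can a small number of averages do the job of the missing snapshots, and if so, which averages?

A snapshot lets us pick the best model in a class even when no model is correct. We therefore ask for an *agnostic* guarantee, with error proportional to the best error OPT in the class. For $W_1$, known linear embeddings into $\ell_1$ provide one. For $W_2$ they give only $\sqrt{\mathrm{OPT}}$. The obstacle is that moments are linear in the population, whereas $W_2$ is far from any norm. A small net transfer of mass $\beta$ costs about $\beta$ across a populated region and about $\sqrt\beta$ across an empty one. Which averages are informative thus depends on the unknown population.

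We show that this obstacle defeats every small fixed panel, and that sequential design removes it. Throughout, populations have bounded support, moments are exact, and the experimenter chooses the observation functions. Our contributions are as follows.

1. We prove that, on any $W_2$ ball and above scale $\varepsilon$, the distance is controlled from both sides by the mean absolute difference of one random generalised moment (Theorem 1). The measures may be atomic, disconnected or singular.
2. We deduce that about $\log N$ moments in each of $O(\log\log(1/\varepsilon))$ rounds replace one snapshot, and that about $T+\log N$ moments replace $T$ snapshots (Theorems 2 and 3). The approximation factor is polynomial in $d$ and $\log(1/\varepsilon)$. For particle interpolants that depend on $P$ parameters in a Lipschitz way, about $T+P$ moments suffice, and the factor is independent of $d$ and $P$.
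3. We show that these counts are optimal up to logarithmic factors when $N>T$ and $\varepsilon$ is small, and that fixed panels can require exponentially more moments (Section 4).

## 2 Preliminaries and Setting

**Populations.** Let $B$ be the closed unit ball of $\mathbb R^d$, and let $\mathcal P$ be the set of probability measures on $B$. The unknown marginals at times $\tau_1<\dots<\tau_T$ are arbitrary elements $p_1,\dots,p_T$ of $\mathcal P$. We write $\langle f,\mu\rangle=\int f\,d\mu$.

**Definition 1 (Moment design).** A *design* works in rounds. In each round it chooses pairs $(j,f)$, with $f$ bounded and measurable, and receives the exact values $\langle f,p_j\rangle$. Its choices may depend on internal randomness and on earlier rounds. Its cost is the total number of values received. A *fixed panel* is a design with one round.

**Model classes.** A class consists of $N\ge2$ known sequences $(q^\theta_1,\dots,q^\theta_T)$ in $\mathcal P$, such as the marginals of $N$ interpolants. With complete snapshots, the best achievable error is
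$$\mathrm{OPT}=\min_\theta\max_{j\le T}W_2(p_j,q^\theta_j).$$
If every $q_j^\theta$ is supported on at most $k$ points, put $m=\min\{d,1+\log k\}$. For a general class, take $k=\infty$ and $m=d$. The true marginals are never assumed to be atomic.

**Notation.** The letters $C,c$ denote positive absolute constants that may change between lines. We fix $\varepsilon,\delta\in(0,1/2]$ and set
$$A_m=\big(m\log(2m/\varepsilon)\big)^{13}.$$
Earlier work is discussed in Appendix B.

## 3 Sequential Design of Generalised Moments

We first describe the geometry of $W_2$ near a current estimate. We then use it to choose measurements at one time and along a trajectory.

### 3.1 A linear description of a Wasserstein ball

**Theorem 1 (Local linear embedding).** *Let $\nu\in\mathcal P$ and $r\in[\varepsilon,1/\varepsilon]$. There is a random Lipschitz function $F:B\to\mathbb R$, with $\mathbb E\sup|F|^2<\infty$, such that all $p,q\in\mathcal P$ within $W_2$-distance $r$ of $\nu$ satisfy*
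$$\mathbb E|\langle F,p-q\rangle|\le W_2(p,q).$$
*If also $W_2(p,q)\ge\varepsilon$, then*
$$\mathbb E|\langle F,p-q\rangle|\ge\frac{W_2(p,q)^4}{CA_d\,r^3}.$$

The law of $F$ depends only on $\nu$, $r$ and $\varepsilon$. At distances comparable to $r$, the two bounds differ by a factor $CA_d$, however small $r$ is within the stated range.

The proof, in Appendix C, has three steps. First, the distance is witnessed by a function with Lipschitz gradient and small Dirichlet energy under $\nu$. Second, a variational principle produces logarithmically many conformal metrics adapted to $\nu$. In each of them, every witness is Lipschitz outside a small set. This replaces the Poincaré inequality, which $\nu$ need not satisfy. Third, a multiscale expansion in these metrics gives features that can be sampled by a Poisson process.

### 3.2 Replacing one snapshot

Suppose $p$ is known to lie within distance $r$ of the current estimate. Theorem 1 lets us reduce $r$ to about $(A_d\,\mathrm{OPT})^{1/4}r^{3/4}$. Repeating this step gives the following result.

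**Theorem 2 (One time point).** *Let $T=1$ and $R=\lceil C\log\log(4/\varepsilon)\rceil$. For every class of $N$ laws there is a design with $R$ rounds, each using at most $C\log(NR/\delta)$ Lipschitz observation functions, with the following property. For every $p\in\mathcal P$, with probability at least $1-\delta$, it returns a member $\hat q$ of the class such that*
$$W_2(p,\hat q)\le CA_m(\mathrm{OPT}+\varepsilon).$$

The number of moments does not depend on the dimension.

### 3.3 From one snapshot to a trajectory

Applying Theorem 2 at each time costs about $T\log N$ moments. Sharing information across times turns this product into a sum.

**Theorem 3 (Trajectories).** *Put $S=T+\log(2/\varepsilon)\log(N/\delta)$. For every class of $N$ models there is a design that uses at most*
$$CS\log(2/\varepsilon)\log(S/\delta)$$
*Lipschitz observation functions and never returns to an earlier time. For all $p_1,\dots,p_T\in\mathcal P$, with probability at least $1-\delta$, it returns a model $\hat\theta$ such that*
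$$\max_{j\le T}W_2(p_j,q_j^{\hat\theta})\le CA_m^2(\mathrm{OPT}+\varepsilon).\tag{1}$$

Theorems 2 and 3 are proved in Appendix D.

**Corollary 1 (Parametric interpolants).** *Let $\pi$ be an endpoint coupling supported on $k$ pairs. Let $I_\theta(t,x_0,x_1)$ be $B$-valued and $\Lambda$-Lipschitz in $\theta$, where $\theta$ ranges over the unit ball of $\mathbb R^P$. Let $q_j^\theta$ be the law of $I_\theta(\tau_j,X_0,X_1)$ under $\pi$.*

*Then (1) holds with probability at least $1-\delta$, with $m\le1+\log k$ and with OPT taken over all $\theta$. The number of moments is $T+P$, up to factors polylogarithmic in $T,P,\Lambda,1/\varepsilon,1/\delta$.*

*If $\tau_j=j/(T+1)$ and the true and model marginal curves are $v$-Lipschitz in $W_2$, the bound extends to all $t\in[0,1]$ with an additional term $2v/T$.*

*Proof.* Apply Theorem 3 to an $(\varepsilon/\Lambda)$-net of parameters. It has at most $(1+2\Lambda/\varepsilon)^P$ elements and increases OPT by at most $\varepsilon$. The last claim follows from the triangle inequality at the nearest observation time. □

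## 4 Lower Bounds

A design is *$D$-accurate* for a class if, for all true marginals, its error is at most $D(\mathrm{OPT}+\varepsilon)$ with probability at least $2/3$. In this section its output need not belong to the class.

**Theorem 4 (Fixed panels).** *Let $N\ge4$ be even and $\varepsilon\le(20N)^{-6}$. There is a class of $N$ laws on $[0,1]$, with $T=1$, for which every $\varepsilon^{-1/4}$-accurate fixed panel has more than $N/80$ functions. The panel may be random and may depend on the class.*

For the same class with $\varepsilon=(20N)^{-6}$, Theorem 2 achieves a polylogarithmic factor using $O(\log N\log\log N)$ moments. The class itself is simple. It describes two subpopulations separated by a gap, where the position of the gap and a small imbalance across it are unknown.

**Proposition 1 (Arbitrary designs).** *Let $D\ge1$ and $d=1$.*

*(a) For each $n\ge1$ and $\varepsilon\le c/(Dn^{3/2})$, there is a class with $T=1$ and $N\le(CD)^n$ for which every $D$-accurate design needs more than $n/2$ moments.*

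*(b) If $D\varepsilon<1/2$, there is a class with $N=T+1$ for which every $D$-accurate design needs at least $T/3$ moments.*

The proofs are in Appendix E.

## 5 Conclusion

For bounded populations and exact, freely designed measurements, about $T+\log N$ averages select a model whose $W_2$ error is within a factor $CA_m^2$ of $\mathrm{OPT}+\varepsilon$. This count requires the observation functions to adapt to the current estimate. Without adaptation, it can grow linearly in the number of models.

## A Discussion

**Relation to GMI-FM.** Our designs select an interpolant, so they address the first stage of GMI-FM. They score models by median absolute moment residuals instead of imposing equality constraints. Under misspecification, even the best model may violate those constraints.

**Limitations.** The observation functions may not correspond to available instruments. Their supremum norms can be very large, and we prove no tolerance to additive instrument noise. Repeated exact measurements of one finite sample are covered, with $p_j$ equal to its empirical law. The exponent in $A_m$ is large and has not been optimised. We give no efficient algorithm. The guarantees concern marginals, not the coupling between times.

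## B Related Work

**Moments and transport.** Alfonsi et al. (2021) and De Pascale et al. (2026) study transport problems in which marginals are replaced by finitely many prescribed moments. Compressive learning recovers separated mixtures from random moments (Gribonval et al., 2021; Belhadji and Gribonval, 2024). Vayer and Gribonval (2023) obtain Hölder bounds for Wasserstein distances in terms of kernel norms on regular classes. To our knowledge, no earlier result gives a $W_2$ error proportional to OPT for arbitrary classes from polylogarithmically many moments.

**Embeddings of Wasserstein spaces.** The linear $\ell_1$ embeddings of $W_1$ (Charikar, 2002; Indyk and Thaper, 2003), combined with Cauchy sketches (Indyk, 2006), solve the $W_1$ version of our problem in one round. The distance $W_2$ is comparable to a negative Sobolev norm under density bounds (Peyre, 2018). It also has bi-Hölder Hilbert embeddings through transport maps (Delalande and Mérigot, 2023), but these are nonlinear in the measure and cannot be read from moments. Andoni et al. (2016) rule out sketches of $W_2$ with constant size and constant approximation in dimension three.

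**Sources of the techniques.** Lemma 1 is a version of the Zolotarev–Wasserstein inequality of Bołbotowski and Bouchitté (2025). Lipschitz approximation outside a small set is classical for Sobolev functions (see Hajłasz, 1996). The exponential kernels and logarithmic potential used to build our metrics are inspired by hop-constrained expander decompositions (Haeupler et al., 2022). The Poisson representation is classical (Johnson et al., 1979). The projection step is in the spirit of Makarychev et al. (2019). Repeatedly shrinking a ball through a local embedding was used for $\ell_p$ nearest-neighbour search by Bartal and Gottlieb (2019) and Krauthgamer et al. (2025).

## C Proof of the Embedding Theorem

Fix $\nu$ and $r$, and let $\mathcal U=\{p\in\mathcal P:W_2(p,\nu)\le r\}$. Put
$$L=\lceil C_0\log(2d/\varepsilon)\rceil,\qquad H=4dL.$$
The constants in Lemmas 1–4 do not depend on $C_0$. We can therefore take $C_0$ so large that $L\ge7$ and
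$$2^{-L}\le c\,\varepsilon^4H^{-5},\tag{2}$$
with $c$ as small as needed below.

### C.1 A smooth witness

Let $\mathcal F$ be the set of $C^1$ functions such that, on $B$, the gradient $\nabla f$ is 1-Lipschitz, $|\nabla f|\le4$, and $\|\nabla f\|_{L^2(\nu)}\le3r$.

**Lemma 1.** *For $p,q\in\mathcal U$ there is $f\in\mathcal F$ with $\langle f,q-p\rangle\ge W_2(p,q)^2/4$.*

*Proof.* An optimal coupling is concentrated on pairs with $y\in\partial u(x)$, for some proper lower semicontinuous convex function $u$ (Villani, 2003, Theorem 2.12). Define
$$f(z)=\tfrac12\min_x\big\{u(x)+\tfrac12|2z-x|^2\big\}-\tfrac12|z|^2.$$
Then $\nabla f(z)=\frac12(\mathrm{Id}-2\,\mathrm{prox}_u)(2z)$. This is 1-Lipschitz, because the reflected proximal map is nonexpansive.

For a coupled pair we have $\mathrm{prox}_u(x+y)=x$, so $\nabla f(\frac{x+y}2)=\frac{y-x}2$. Taylor expansion at the midpoint gives
$$f(y)-f(x)\ge\tfrac12|y-x|^2-\tfrac14|y-x|^2.$$
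Integrating proves the inequality.

The midpoint identity also gives $|\nabla f|\le3$ on $B$ and $|\nabla f(x)|\le|y-x|$. Hence $\|\nabla f\|_{L^2(\nu)}\le W_2(p,q)+W_2(p,\nu)\le3r$. □

### C.2 Conformal metrics

For a 1-Lipschitz function $g:B\to(0,4]$, let $d_g(x,y)$ be the infimum of $\int_\gamma g\,ds$ over curves in $B$ joining $x$ to $y$. Then $d_g(x,y)\le4|x-y|\le8$, and
$$\tfrac12g(x)\min\{|x-y|,g(x)\}\le d_g(x,y)\le g(x)|x-y|+\tfrac12|x-y|^2.\tag{3}$$
The upper bound uses the straight segment. The lower bound uses $g\ge g(x)-s$ at arclength $s$ from $x$.

Let $\lambda$ be the uniform law on $B$, and let $\Sigma=\{2^{-i}:-5\le i\le3L\}$. For $\sigma\in\Sigma$ define
$$Z^g_\sigma(x)=\int e^{-d_g(x,y)/\sigma}\lambda(dy),\qquad S_x^\sigma(dy)=\frac{e^{-d_g(x,y)/\sigma}}{Z^g_\sigma(x)}\lambda(dy).$$
Put $t=\min\{1,\sigma/8\}$. The set $(1-t)x+tB$ has measure $t^d$, and $d_g(x,\cdot)\le\sigma$ on it. Thus $e^{-H}\le Z^g_\sigma\le1$. This bound and the triangle inequality give
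$$S_x^\sigma\{d_g(x,\cdot)>4H\sigma\}\le e^{-3H},\qquad S^\sigma_{x'}\le e^{2d_g(x,x')/\sigma}S^\sigma_x.\tag{4}$$

Define the potential
$$V_g(x)=1+\sum_{\sigma\in\Sigma}\big(H+\log Z_\sigma^g(x)\big)\in[1,H^2].$$
Increasing $g$ can only decrease each summand.

### C.3 Choosing the metrics

A *ladder* is a sequence $g_0,\dots,g_L$ of 1-Lipschitz functions with $g_0\equiv4$ and $g_j/2\le g_{j+1}\le g_j$. Its cost is
$$J=\sum_{j=0}^L2^j\int g_j^2\,V_{g_j}\,d\nu.$$
Fix a ladder whose cost is within $r^2$ of the infimum. The ladder $g_j\equiv4\cdot2^{-j}$ costs at most $32H^2$. By (2), our ladder therefore satisfies
$$\int g_L^2\,d\nu\le2^{-L}(32H^2+r^2)\le H^2r^2.\tag{5}$$

**Lemma 2 (Lipschitz approximation).** *Let $f\in\mathcal F$ and $1\le j\le L$. There are a Borel set $G_j\subset B$ and a function $f_j$ on $B$ such that:*

1. *$\int_{B\setminus G_j}g_j^2\,d\nu\le CH^2r^2$;*
2. *$f_j$ is $CH$-Lipschitz for $d_{g_j}$;*
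3. *$f_j(z)=f(z)$ whenever $|z-x|\le g_j(x)/4$ for some $x\in G_j$.*

*Proof.* The functions $g_i'=\max\{g_i,2^{-(i-j)_+}|\nabla f|\}$ form a ladder. Let $J'$ be its cost. We have
$$(g_i')^2\le g_i^2+4^{-(i-j)_+}|\nabla f|^2,\qquad V_{g_i'}\le V_{g_i},\qquad\sum_i2^i4^{-(i-j)_+}\le3\cdot2^j.$$
Write $g=g_j$ and $g'=g_j'$. Near-minimality gives
$$J-r^2\le J'\le J-2^j\int g^2(V_g-V_{g'})\,d\nu+27\cdot2^jH^2r^2.$$
Hence $\int g^2(V_g-V_{g'})\,d\nu\le28H^2r^2$. Set
$$G_j=\{x:\ |\nabla f(x)|\le g(x),\ \ V_g(x)-V_{g'}(x)\le1/100\}.$$
Property 1 follows from Markov's inequality and $\int|\nabla f|^2d\nu\le9r^2$.

*Oscillation on $G_j$.* For $x\in G_j$ and $\sigma\in\Sigma$,
$$\int e^{-(d_{g'}(x,y)-d_g(x,y))/\sigma}S_x^\sigma(dy)=\frac{Z^{g'}_\sigma(x)}{Z^g_\sigma(x)}\ge0.99.$$
Moreover, $d_{g'}(x,y)\ge\max\{d_g(x,y),|f(x)-f(y)|\}$. Let $E_x=\{y:|f(x)-f(y)|>5H\sigma\}$. The integrand is at most 1 everywhere, and at most $1/2$ on $E_x\cap\{d_g(x,\cdot)\le4H\sigma\}$. By (4), $S_x^\sigma(E_x)\le0.03$.

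If $x,x'\in G_j$ and $d_g(x,x')\le\sigma$, then (4) gives $S_x^\sigma(E_x\cup E_{x'})\le0.03(1+e^2)<1$. A point outside this union shows that $|f(x)-f(x')|\le10H\sigma$. Choosing the smallest admissible $\sigma$ yields
$$|f(x)-f(x')|\le20H\,d_g(x,x')+10H\,2^{-3L}.\tag{6}$$

*Passing to neighbourhoods.* Let $x,x'\in G_j$, $|z-x|\le g(x)/4$ and $|z'-x'|\le g(x')/4$. By symmetry, assume $g(z)\ge g(z')$. Note that $g(x)\le\frac43g(z)$ and $|\nabla f(z)|\le2g(z)$.

If $|z-z'|\le g(z)$, then (3) gives
$$|f(z)-f(z')|\le3g(z)|z-z'|\le6\,d_g(z,z').$$

Otherwise $d_g(z,z')\ge g(z)^2/2$. By (3), Taylor's formula and $g\ge2^{-L}$, each of
$$d_g(x,z),\quad d_g(x',z'),\quad|f(x)-f(z)|,\quad|f(x')-f(z')|,\quad2^{-3L}$$
is at most $g(z)^2$. So (6) gives $|f(z)-f(z')|\le CH\,d_g(z,z')$.

Thus $f$ is $CH$-Lipschitz for $d_g$ on the union of these neighbourhoods. Let $f_j$ be its McShane extension, or zero if $G_j$ is empty. □

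Put $f_0=f$, $G_0=B$, $f_{L+1}=0$ and $G_{L+1}=\emptyset$. For $0\le j\le L$, set $h_j=f_j-f_{j+1}$ and $\Gamma_j=G_j\cap G_{j+1}$. Then $f=\sum_jh_j$. By Lemma 2, (5) and the ladder inequalities, $h_j$ is $\ell$-Lipschitz for $d_{g_j}$ with $\ell=CH$, and
$$h_j(z)=0\ \text{ if }|z-x|\le g_j(x)/8\text{ for some }x\in\Gamma_j,\qquad\int_{B\setminus\Gamma_j}g_j^2\,d\nu\le CH^2r^2.\tag{7}$$
If $\Gamma_j$ is empty, subtract a constant so that $h_j$ has a zero. This does not change integrals against $p-q$. In all cases $|h_j|\le8\ell$.

The set where $h_j\ne0$ is small for every $p\in\mathcal U$:
$$\int_{\{h_j\ne0\}}g_j^2\,dp\le CH^2r^2.\tag{8}$$
To see this, couple $z\sim p$ optimally with $x\sim\nu$. If $h_j(z)\ne0$, then either $x\notin\Gamma_j$ or $g_j(x)<8|z-x|$. Hence $g_j(z)\le g_j(x)\mathbf 1\{x\notin\Gamma_j\}+9|z-x|$. Now square, integrate and use (7).

### C.4 Multiscale features

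Let $\Omega$ be the set of triples $\omega=(j,\sigma,\mathbf y)$ with $0\le j\le L$, $\sigma\in\Sigma\setminus\{32\}$ and $\mathbf y=(y,y')\in B^2$. Equip it with counting measure times $\lambda\otimes\lambda$, written $d\omega$. There are at most $H^2$ pairs $(j,\sigma)$.

For a given pair, use the metric $d_{g_j}$ to define $K_x=S_x^\sigma\otimes S_x^{2\sigma}$. Let $K(x,\mathbf y)$ be its density. For a cutoff $\kappa\in[2^{-L},1]$, put
$$\chi(x)=\min\Big\{1,\big(2-g_j(x)\sqrt{\kappa/\sigma}\big)_+\Big\}.$$
Thus $\chi=1$ where $\kappa g_j^2\le\sigma$, and $\chi=0$ where $\kappa g_j^2\ge4\sigma$. Define features and weights by
$$\psi_\omega(x)=\sigma\chi(x)K(x,\mathbf y),\qquad w(\omega)=\int g_j(x)^2K(x,\mathbf y)\,\nu(dx).$$
Call $a:\Omega\to\mathbb R$ *admissible* if $|a|\le1$ and $\int a^2w\,d\omega\le r^2$. Set
$$\|\mu\|_\kappa=\sup_{a\text{ admissible}}\int a(\omega)\langle\psi_\omega,\mu\rangle\,d\omega.$$

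**Lemma 3.** *For $p,q\in\mathcal U$ and $W=W_2(p,q)$,*
$$\|p-q\|_\kappa\le CH^2\kappa^{-1}rW,\tag{9}$$
$$W^2\le C_1H^5\big(\|p-q\|_\kappa+\kappa r^2\big),\tag{10}$$
*where $C_1\ge2$ is absolute.*

*Proof of (9).* Fix an admissible $a$ and a pair $(j,\sigma)$. Write $g=g_j$, and let $K_x(a)$ be the integral of $a(j,\sigma,\cdot)$ under $K_x$. Consider the Lipschitz function $\phi(x)=\sigma\chi(x)K_x(a)$.

By (3) and (4), the local slope of $K_x(a)$ in $x$ is at most $3g(x)K_x(|a|)/\sigma$. The slope of $\sigma\chi$ is at most $\sqrt{\kappa\sigma}$ and vanishes unless $\sigma\le\kappa g^2$, so it is at most $g$. The slope of $\phi$ is therefore at most $4u$, where
$$u(x)=g(x)K_x(|a|)\,\mathbf 1\{\kappa g(x)^2\le4\sigma\}.$$

Let $p'$ lie on the displacement interpolation from $p$ to $q$. Then $W_2(p',\nu)\le2r$. Couple $x\sim p'$ optimally with $z\sim\nu$. There are two cases.

- If $|x-z|\ge\kappa g(x)/2$, then $u(x)^2\le4|x-z|^2/\kappa^2$.
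- If $|x-z|<\kappa g(x)/2$ and $u(x)\ne0$, then $g(x)\le2g(z)$ and $d_g(x,z)\le\kappa g(x)^2\le4\sigma$. By (4) and Jensen's inequality, $u(x)^2\le Cg(z)^2K_z(a^2)$.

Admissibility gives $\int g(z)^2K_z(a^2)\,\nu(dz)\le r^2$. Hence $\|u\|_{L^2(p')}\le Cr/\kappa$. Integrating along the transport segments and using Cauchy–Schwarz, we get $|\langle\phi,p-q\rangle|\le CrW/\kappa$. Summing over $(j,\sigma)$ proves (9).

*Proof of (10).* Take $f$ from Lemma 1 and decompose it as in Section C.3. Fix $j$, and write $h=h_j$ and $g=g_j$. Define the soft threshold
$$h^\sigma=\operatorname{sign}(h)\,(|h|-4H\ell\sigma)_+.$$
Note that $h^{32}=0$. Let $a(j,\sigma,y,y')$ be $(h^\sigma(y)-h^{2\sigma}(y'))/\sigma$, clipped to $[-24H\ell,24H\ell]$.

Call $(y,y')$ *typical for $x$* if $d_g(x,y)\le4H\sigma$ and $d_g(x,y')\le8H\sigma$. By (4), atypical pairs have $K_x$-mass at most $2e^{-3H}$. For a typical pair,
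$$|h^\sigma(y)-h(x)|\le8H\ell\sigma,\qquad|h^{2\sigma}(y')-h(x)|\le16H\ell\sigma,$$
so no clipping occurs. If in addition $h(x)=0$, then $h^\sigma(y)=h^{2\sigma}(y')=0$.

With $M_\sigma(x)=S_x^\sigma(h^\sigma)$, these facts give
$$\begin{aligned}
|\sigma K_x(a)-M_\sigma(x)+M_{2\sigma}(x)|&\le C\ell e^{-3H},\\
|\sigma K_x(a)|+|M_\sigma(x)-h(x)|&\le CH\ell\sigma\,\mathbf 1\{h(x)\ne0\}+C\ell e^{-3H}.
\end{aligned}$$

Let $\sigma_x$ be the smallest scale with $\sigma_x\ge\kappa g(x)^2$. Since $2^{-3L}\le\kappa g^2\le16$, we have $\sigma_x\le\min\{16,2\kappa g(x)^2\}$. For $\sigma\ge\sigma_x$ we have $\chi(x)=1$, and the first estimate telescopes to $M_{\sigma_x}(x)$. The second estimate controls $M_{\sigma_x}(x)-h(x)$ and all smaller scales. Therefore
$$\Big|h(x)-\sum_\sigma\sigma\chi(x)K_x(a)\Big|\le CH^2\kappa g(x)^2\mathbf 1\{h(x)\ne0\}+CH^2e^{-3H}.$$

Integrate against $p+q$, apply (8), and sum over the at most $H$ levels $j$. Since $e^{-3H}\le\kappa r^2$ by (2),
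$$\Big|\langle f,q-p\rangle-\int a(\omega)\langle\psi_\omega,q-p\rangle\,d\omega\Big|\le CH^5\kappa r^2.$$

It remains to bound the size of $a$. We have $|a|\le CH^2$. For $x\in\Gamma_j$, the function $a$ vanishes on typical pairs. By (7),
$$\int a^2w\,d\omega\le H^2\cdot CH^4\big(H^2r^2+e^{-3H}\big)\le CH^8r^2.$$
So $a/(CH^4)$ is admissible, and Lemma 1 gives (10). □

### C.5 Poisson sampling

The measure $\mathfrak m(d\omega)=r^{-2}w(\omega)\,d\omega$ is finite. Let $(\omega_i)$ be a Poisson process with this intensity, and let $(\xi_i)$ be independent uniform signs. Define
$$F_\kappa=\sum_i\xi_i\,\frac{r^2}{w(\omega_i)}\,\psi_{\omega_i}.$$
The weight $w$ is bounded away from zero, and the features are uniformly bounded and Lipschitz. Hence $F_\kappa$ is Lipschitz and $\mathbb E\sup|F_\kappa|^2<\infty$.

**Lemma 4.** *Every finite signed measure $\mu$ on $B$ satisfies $\frac14\|\mu\|_\kappa\le\mathbb E|\langle F_\kappa,\mu\rangle|\le2\|\mu\|_\kappa$.*

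*Proof.* Put $u(\omega)=r^2\langle\psi_\omega,\mu\rangle/w(\omega)$ and $X=\langle F_\kappa,\mu\rangle=\sum_i\xi_iu(\omega_i)$. Then
$$\|\mu\|_\kappa=\sup\Big\{\int au\,d\mathfrak m:\ |a|\le1,\ \int a^2\,d\mathfrak m\le1\Big\}.$$
We may assume that $u$ is not almost everywhere zero. Choose $t>0$ such that $\int\min\{|u|/t,u^2/t^2\}\,d\mathfrak m=1$.

Splitting at $|u|=t$ bounds both $\mathbb E|X|$ and $\|\mu\|_\kappa$ by
$$\int_{|u|>t}|u|\,d\mathfrak m+\Big(\int_{|u|\le t}u^2\,d\mathfrak m\Big)^{1/2}\le2t.$$

Let $a$ be $u/t$ clipped to $[-1,1]$. It is admissible and $\int au\,d\mathfrak m=t$, so $\|\mu\|_\kappa\ge t$.

Put $Y=\sum_i\xi_ia(\omega_i)$. Then $\mathbb E\cos Y=\exp(-\int(1-\cos a)\,d\mathfrak m)\ge e^{-1/2}$. The Mecke formula for Poisson processes gives
$$\mathbb E|X|\ge\mathbb E[X\sin Y]=\mathbb E[\cos Y]\int u\sin a\,d\mathfrak m\ge e^{-1/2}\sin(1)\,t\ge t/2.\qquad\square$$

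*Proof of Theorem 1.* Draw $\kappa$ uniformly from $\{1,\frac12,\dots,2^{-L}\}$, and set $F=\kappa F_\kappa/(CH^2r)$. Write $e=\mathbb E|\langle F,p-q\rangle|$ and $W=W_2(p,q)$. For $C$ large enough, (9) and Lemma 4 give $e\le W$.

Lemma 4 also gives $\|p-q\|_\kappa\le CH^3re/\kappa$ for each of these values of $\kappa$. Suppose $W\ge\varepsilon$, and let $\kappa$ be the largest power of two with $C_1H^5\kappa r^2\le W^2/2$. It is at most 1 because $W\le2r$. It is at least $2^{-L}$ by (2) and $r\le1/\varepsilon$. Then (10) yields
$$W^2\le CH^8re/\kappa\le CH^{13}r^3e/W^2.$$
Since $H^{13}\le CA_d$, the theorem follows. □

## D Algorithms and Their Analysis

### D.1 Probes

**Lemma 5.** *There is a power of two $D$, with $1\le D\le CA_m$, for which the following holds. For every $\nu\in\mathcal P$ and $r\in[\varepsilon,8]$ there is a random Lipschitz function $\Phi$, called a $(\nu,r)$-probe, with these properties. Let $q\in\mathcal P$ satisfy $W_2(q,\nu)\le r$ and, if $k<\infty$, be supported on at most $k$ points. Let $p\in\mathcal P$ and $s\in[\varepsilon,r]$.*

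*(i) If $W_2(p,q)\le s$, then $|\langle\Phi,p-q\rangle|\le s$ with probability at least $0.9$.*

*(ii) If $W_2(p,q)\ge s$, then $|\langle\Phi,p-q\rangle|>s^4/(Dr^3)$ with probability at least $0.9$.*

*Proof.* First suppose $m=d$. Take $F$ from Theorem 1 with radius $2r$ and accuracy $\varepsilon/8$, and let $e=\mathbb E|\langle F,p-q\rangle|$. In case (i), $e\le s$.

In case (ii), choose $t\in(0,1]$ such that $p'=(1-t)q+tp$ has $W_2(p',q)=s$. Then $W_2(p',\nu)\le2r$ and $p'-q=t(p-q)$. Hence $e\ge s^4/(D_0r^3)$, where $1\le D_0\le CA_d$.

Take independent copies $F_1,\dots,F_n$ and independent standard Cauchy variables $c_1,\dots,c_n$. Put $\Phi=(40n)^{-1}\sum_ic_iF_i$. Given the $F_i$, the variable $40\langle\Phi,p-q\rangle$ is Cauchy with scale $n^{-1}\sum_i|\langle F_i,p-q\rangle|$.

Since $\mathbb E\sup|F|^2<\infty$, Chebyshev's inequality provides an $n$, independent of $p$ and $q$, for which this scale is within $\varepsilon^4/(2D_0r^3)$ of $e$ with probability at least $0.99$. Also, $\Pr(|c_1|>20)=\Pr(|c_1|<1/20)<0.035$. Both claims follow, with probability at least $0.955$.

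Now suppose $m<d$. Let $\Pi$ be a random sign matrix with $\lceil Cm\rceil$ rows, scaled so that $\mathbb E|\Pi v|^2=|v|^2$. For any fixed $k+2$ points, it preserves all distances within a factor 2 with probability at least $0.995$ (Achlioptas, 2003). Let $\Theta$ be $\Pi/10$ followed by projection onto the unit ball.

Let $E=\operatorname{supp}q$, let $b(x)$ be a point of $E$ nearest to $x$, and put $\Delta^2=\int|x-b(x)|^2dp$. By Markov's inequality, each of the following holds with probability at least $0.99$:
$$W_2(\Theta_\#q,\Theta_\#\nu)\le r,\qquad W':=W_2(\Theta_\#p,\Theta_\#q)\le W_2(p,q),\qquad\int|\Theta x-\Theta b(x)|^2dp\le\Delta^2.$$

Apply distance preservation to $E\cup\{0,x\}$. With probability at least $0.995$, the map $\Theta$ contracts distances in $E$ by a factor of at most 20. For each fixed $x$, with the same probability, $\operatorname{dist}(\Theta x,\Theta E)\ge|x-b(x)|/20$. By Markov's inequality, with probability at least $0.99$ the points violating this carry at most half of $\Delta^2$. In that event, $W'^2\ge\Delta^2/800$.

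Lift an optimal coupling of the projected laws to a coupling $(x,y)$ of $p$ and $q$. On the events above,
$$|x-y|\le|x-b(x)|+20|\Theta b(x)-\Theta x|+20|\Theta x-\Theta y|.$$
Hence $W_2(p,q)\le21\Delta+20W'\le CW'$.

These events fail with total probability at most $0.045$. Compose $\Theta$ with a $(\Theta_\#\nu,r)$-probe from the first case, built with accuracy $c\varepsilon$. Applying that probe at level $s$ for (i), and at level $cs$ for (ii), completes the proof. □

Given an odd number $n$ of independent $(\nu,r)$-probes, define
$$\operatorname{score}_r(q)=\operatorname*{median}_{i\le n}|\langle\Phi_i,p\rangle-\langle\Phi_i,q\rangle|.$$
The scores of all models are computed from the same $n$ measurements. By Hoeffding's inequality, each conclusion of Lemma 5 holds for the score with failure probability at most $e^{-n/4}$.

### D.2 Proof of Theorem 2

**Algorithm 1.** Start with $r=4$ and any member $\nu$ of the class. Repeat the following $R$ times, then return $\nu$.

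1. Measure $n\asymp\log(NR/\delta)$ fresh $(\nu,r)$-probes.
2. Among members of the class within distance $r$ of $\nu$, let $q$ minimise the score.
3. Put $u=\max\{\varepsilon,(Dr^3\operatorname{score}_r(q))^{1/4}\}$. If $2u<r$, replace $(\nu,r)$ by $(q,2u)$.

In each round, and for each candidate $q$, use (i) with $s=\max\{W_2(p,q),\varepsilon\}$ and (ii) with $s=\min\{W_2(p,q),r\}$, whenever these values lie in $[\varepsilon,r]$. By a union bound, all the conclusions hold with probability at least $1-\delta$. We work on this event.

We claim that $W_2(p,\nu)\le r/2$ throughout. This holds initially. When an update occurs, $u<r$, so (ii) gives $W_2(p,q)\le u$. The claim is therefore preserved.

It follows that a best model is always within distance $r$ of $\nu$. By (i), its score is at most $\eta=\max\{\mathrm{OPT},\varepsilon\}$. The next radius $r_+$ thus satisfies $r_+\le2(D\eta)^{1/4}r^{3/4}$, that is,
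$$\frac{r_+}{16D\eta}\le\Big(\frac r{16D\eta}\Big)^{3/4}.$$
After $R$ rounds we have $r\le32D\eta$, and so $W_2(p,\nu)\le16D\eta$. □

### D.3 Proof of Theorem 3

Let $\mathcal R=\{\varepsilon2^i:i\ge0\}\cap[\varepsilon,8]$ and $S'=\lceil CS\rceil$. Choose $n\asymp\log(S/\delta)$ so that each score conclusion fails with probability at most $\delta'=\delta/(4S')$.

**Algorithm 2.** Start with $j=1$, $\eta=\varepsilon$, and the set $V$ of all models. Perform at most $S'$ of the following steps.

1. Put $\rho=256D\eta$. If $D\rho\ge2$, stop and return any model.
2. Draw a model uniformly from $V$, and let $\nu$ be its marginal at time $\tau_j$. For each $r\in\mathcal R$, measure $n$ fresh $(\nu,r)$-probes on $p_j$.
3. If $\operatorname{score}_{D\rho}(\nu)\le\rho$, *accept*: record $\nu_j=\nu$ and increase $j$.
4. Otherwise, for each $\theta\in V$, let $r_\theta$ be the least element of $\mathcal R$ that is at least $\max\{\rho,W_2(q_j^\theta,\nu)\}$. Delete $\theta$ if $\operatorname{score}_{r_\theta}(q_j^\theta)>\eta$. If $V$ becomes empty, double $\eta$ and restore all models.

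Once all $T$ times are accepted, return a model minimising $\max_jW_2(q_j^\theta,\nu_j)$. If the budget runs out first, return any model. The cost is at most $S'|\mathcal R|n$, as required.

*Accuracy.* Fix a best model $\theta^*$. In each step, by (ii), a law $\nu$ with $W_2(p_j,\nu)\ge D\rho$ is accepted with probability at most $\delta'$. If $\eta\ge\mathrm{OPT}$, then by (i), $\theta^*$ is deleted with probability at most $\delta'$.

With probability at least $1-\delta/2$, neither event ever occurs. Then $\eta\le2\max\{\mathrm{OPT},\varepsilon\}$ throughout, and every accepted law satisfies
$$W_2(p_j,\nu_j)\le512D^2(\mathrm{OPT}+\varepsilon).$$
The triangle inequality gives (1). If the algorithm stops in step 1, then (1) holds because $W_2\le2\le D\rho$.

*Termination.* Call a step *productive* if it accepts or deletes at least a quarter of $V$. We show that each step is productive with conditional probability at least $1/4$.

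With probability at least $1/2$, at least half the models in $V$ are no closer to $p_j$ than the sampled $\nu$. Condition on such a sample. If $W_2(p_j,\nu)\le\rho$, then (i) gives acceptance with probability at least $1-\delta'$.

Otherwise, each of those models satisfies $W_2(p_j,q_j^\theta)>\rho$ and $W_2(q_j^\theta,\nu)\le2W_2(p_j,q_j^\theta)$. Hence $W_2(p_j,q_j^\theta)\ge r_\theta/4$. By (ii), with probability at least $1-\delta'$, its score exceeds $r_\theta/(256D)\ge\eta$. By Markov's inequality, this happens for at least half of them with probability at least $1-2\delta'$. The step is then productive, which proves the claim.

There are at most $T$ acceptances and at most $|\mathcal R|$ values of $\eta$. Each value allows at most $1+\log_{4/3}N$ productive deletion steps. By a Chernoff bound, the algorithm finishes within $S'$ steps with probability at least $1-\delta/2$. □

## E Proofs of the Lower Bounds

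### E.1 Proof of Theorem 4

Put $n=N/2+2\le N$ and $\beta=\varepsilon/n$. Divide $[0,1]$ into $n$ equal cells, and let $u_i$ be the uniform law on cell $i$. The class consists of the $N$ laws
$$q_{j,\pm}=\frac1{n-1}\sum_{i\ne j}u_i\pm\beta(u_{j+1}-u_{j-1}),\qquad2\le j\le n-1.$$
Any coupling of $q_{j,+}$ and $q_{j,-}$ moves mass at least $2\beta$ across the empty cell. Hence
$$W_2(q_{j,+},q_{j,-})\ge\sqrt{2\varepsilon}\,n^{-3/2}.\tag{11}$$

Draw $j$ and the sign uniformly, and set
$$p=q_{j,\pm}+\sum_{i\in I_j}\xi_i(u_{i+1}-u_i),\qquad I_j=\{1,\dots,n-1\}\setminus\{j-1,j\}.$$
Here the $\xi_i$ are independent and uniform on $[-20\varepsilon,20\varepsilon]$.

The laws $p$ and $q_{j,\pm}$ have equal mass on each side of the gap, and densities at least $1/2$ there. Their distribution functions differ by at most $20\varepsilon$. The monotone coupling gives $\mathrm{OPT}\le W_2(p,q_{j,\pm})\le40\varepsilon$.

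A successful output is therefore within $41\varepsilon^{3/4}+40\varepsilon\le42\varepsilon^{3/4}$ of $q_{j,\pm}$. Since $\varepsilon\le(20N)^{-6}$, this is less than half the bound in (11). So a successful output, together with $j$, determines the sign.

Condition on a panel $f=(f_1,\dots,f_M)$ with $M\le N/80$. Put $v_i=\langle f,u_{i+1}-u_i\rangle\in\mathbb R^M$. Choose coordinates on the span of these vectors so that $\sum_iv_iv_i^\top=\mathrm{Id}$. Then $\sum_i|v_i|^2\le M$. Hence at most $4M$ values of $j$, a fraction of at most $1/10$, have $|v_{j-1}|^2+|v_j|^2>1/2$.

For every other $j$, we have $\sum_{i\in I_j}v_iv_i^\top\succeq\mathrm{Id}/2$. We can therefore write
$$v_{j-1}+v_j=\sum_{i\in I_j}b_iv_i,\qquad|b|^2\le2|v_{j-1}+v_j|^2\le2.$$
Changing the sign has the same effect on the measurements as translating $\xi$ by $2\beta b$. The two laws of the measurements thus differ in total variation by at most
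$$\frac{2\beta\|b\|_1}{40\varepsilon}\le\frac{\sqrt{2n}}{20n}\le\frac1{20}.$$
The success probability is at most $\frac1{10}+\frac12\big(1+\frac1{20}\big)<\frac23$. □

### E.2 Proof of Proposition 1

(a) Use $2n$ equal cells in $[0,1]$, and put
$$p_\xi=\mathrm{Unif}[0,1]+\sum_{i=1}^n\xi_i(u_{2i}-u_{2i-1}).$$
On the ball $\Xi=\{|\xi|\le1/(4n)\}$, the densities lie in $[1/2,3/2]$. By the monotone coupling, $W_2(p_\xi,p_{\xi'})$ is within absolute constants of the $L^2$ distance between the distribution functions. That distance equals $|\xi-\xi'|/\sqrt{3n}$.

Let $s=1/(40n^{3/2})$, and take for the class a $(cs\sqrt n/D)$-net of $\Xi$. It has at most $(CD)^n$ members. With the constants small enough, any two parameters in $\Xi$ for which the same output is successful lie within $s\sqrt n/3$ of each other.

Draw $\xi\sim\mathcal N(0,s^2\mathrm{Id})$, so that $\Pr(\xi\in\Xi)\ge0.99$. Every measurement is an affine function of $\xi$. Given the design's randomness and at most $n/2$ adaptive answers, $\xi$ is Gaussian with covariance $s^2$ times a projection of rank at least $n/2$. Such a law gives mass at most $1/2$ to any ball of radius $s\sqrt n/3$. Thus the probability that $\xi\in\Xi$ and the design succeeds is at most $1/2$. Accuracy would require at least $0.99\cdot\frac23$, a contradiction.

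(b) Take one model equal to $\delta_0$ at all times. For each $j$, take another that differs from it only by being $\delta_1$ at time $\tau_j$. Suppose a design uses at most $M$ moments. Under the first model, some time $\tau_j$ is measured with probability at most $M/T$. The output laws under that model and under model $j$ then differ in total variation by at most $M/T$. Both cases have $\mathrm{OPT}=0$, and their success events are disjoint because $D\varepsilon<1/2$. Hence $M/T\ge1/3$. □
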